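# Coupled oscillatory recurrent networks: exact worst-case gradient rates, and gradient bounds for arbitrarily large weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coupled oscillatory recurrent neural network (coRNN) of Rusch and Mishra was designed to keep gradients under control on long sequences. We determine its exact worst-case rates of gradient growth and decay, over all widths, all inputs and all recurrent weights with given norm bounds. The rates are the largest and smallest moduli of an explicit set in the complex plane. This yields a necessary and sufficient condition for a bound on the loss gradient that is independent of the sequence length. The original gradient bound turns out to be false as stated, and we find the true size of the gradient under its hypotheses. We also show that a bound independent of the time step holds with high probability when the initial state is slightly randomized. This needs no restriction on the weights except a lower bound on the diagonal of the velocity matrix.

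## 1 Introduction

Training a recurrent neural network (RNN) requires multiplying one Jacobian for each element of the input sequence. These products can grow or decay exponentially, which is the *exploding and vanishing gradient problem* (Pascanu et al., 2013). Their factors depend on the input and do not commute, so the eigenvalues of the factors do not in general decide their size.

Rusch & Mishra (2021a) addressed this problem with coRNN, a discretized network of $m$ damped oscillators with time step $h=\Delta t$ and recurrent matrices $W,\mathcal W$. Their main result, Proposition 3.2 of that paper, concerns unit frequency and damping parameters, small $h$, and sequences of length $N=1/h$. It assumes
$$
\max\{h(1+\|W\|_\infty),\ h\|\mathcal W\|_\infty\}\le(1+h)h^r,\qquad \tfrac12\le r\le1,\tag{1}
$$
and asserts that, for targets bounded by $\bar Y$, every partial derivative of the loss satisfies
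$$
|\partial\mathcal E/\partial\theta|\le\tfrac32\,(m+\bar Y\sqrt m).\tag{2}
$$
This does not cover the long horizons of their experiments, where $Nh$ reaches $80$. Moreover, the proof replaces $(1+3h^r)^{n-k}$ by $1+3(n-k)h^r$, although $(n-k)h^r$ need not be small. In §4 we show that (2) fails.

In this article we replace (2) by two estimates.

- The first is *deterministic and sharp*. It holds for every sequence length and every bound on the weights, and gives the exact exponential rates of both explosion and decay (Propositions 3.2 and 3.3).
- The second recovers a gradient bound independent of $h$ for *most initial states*. It replaces (1) by a one-sided condition on $m$ diagonal entries and leaves all other weights free (Proposition 3.6).

## 2 The RNN

Let $\sigma=\tanh$ and $\epsilon,\gamma>0$. With inputs $u_n\in\mathbb R^d$ and hidden states $X_n=(y_n,z_n)\in\mathbb R^{2m}$, coRNN is
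$$
\begin{aligned}
y_{n+1}&=y_n+hz_{n+1},\\
a\,z_{n+1}&=c\,z_n+h\sigma(A_n)-h\gamma y_n,\qquad A_n=Wy_n+\mathcal Wz_n+Vu_{n+1}+b.
\end{aligned}\tag{3}
$$
Here $(a,c)=(1+\epsilon h,1)$ for implicit damping and $(a,c)=(1,1-\epsilon h)$ for explicit damping. We treat both versions together. Superscripts index neurons, $t_n=nh$, and $X_0=0$ unless stated otherwise. We assume
$$
0<h\le1,\qquad c>0,\qquad \gamma h^2<2(a+c),\tag{4}
$$
which holds for all the tuned hyperparameters reported by Rusch & Mishra (2021a).

Fix $p\in[2,\infty]$, with conjugate exponent $p'$, and $\alpha,\beta\ge0$, not both zero. A network is *admissible* if its operator norms satisfy
$$
\|W\|_p\le\alpha,\qquad\|\mathcal W\|_p\le\beta.\tag{5}
$$
Hypothesis (1) has this form with $p=\infty$.

**Motivation and background.** An uncoupled oscillator has characteristic polynomial
$$
q(\zeta)=a\zeta^2-\mu\zeta+c=a(\zeta-1)^2+\epsilon h(\zeta-1)+\gamma h^2\zeta,\qquad\mu=a+c-\gamma h^2.\tag{6}
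$$
By (4), $q(\pm1)>0$ and $0<c<a$, so both roots lie in $0<|\zeta|<1$.

Suppose that $\sigma'$ is frozen at $1$, and that $W,\mathcal W$ share an eigenvector with eigenvalues $w,\tilde w$. The corresponding eigenvalues of the Jacobian solve
$$
q(\zeta)=h^2w\zeta+h\tilde w(\zeta-1).\tag{7}
$$
As $w,\tilde w$ range over the complex discs $|w|\le\alpha$ and $|\tilde w|\le\beta$, the solutions fill the compact set
$$
\Omega=\{\zeta\in\mathbb C:\ |q(\zeta)|\le\alpha h^2|\zeta|+\beta h|\zeta-1|\}.
$$
We put
$$
\rho_+=\max_{\zeta\in\Omega}|\zeta|,\qquad\rho_-=\min_{\zeta\in\Omega}|\zeta|,\qquad
\kappa(\rho)=\max_{|\zeta|=\rho}\frac{\alpha h^2|\zeta|+\beta h|\zeta-1|}{|q(\zeta)|}.\tag{8}
$$
The roots of $q$ are interior points of $\Omega$. We have $\kappa(\rho)<1$ outside $[\rho_-,\rho_+]$, and $\rho_->0$ exactly when $\beta h<c$. We will show that neither changing inputs nor non-normal, non-commuting weights can produce a rate outside $[\rho_-,\rho_+]$.

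**Related work.** Rusch & Mishra (2021b) study undamped oscillators without coupling inside a layer. The closest later work on coupled networks is Ceni et al. (2024), who give sufficient conditions and, separately, necessary conditions for the stability of a variant with heterogeneous oscillators. Stölzle & Della Santina (2024) prove input-to-state stability of a modified continuous-time model under positive definiteness assumptions. Munigety (2026) and Salvador-Pomarol et al. (2026) analyze gradients of other second-order models by linearizing at an operating point or freezing the Jacobian. To our knowledge, neither the exact rates for (3) nor a gradient bound free of the weight norms was known.

Our first estimate builds on the small-gain method of Zames (1966); see Gannot (2019) for frequency criteria with exponential rates for damped oscillators. The set $\Omega$ is a pseudospectrum of the kind studied by Tisseur & Higham (2001), and extremal complex perturbations are familiar from Hinrichsen & Pritchard (1986). For $p=2$, the upper rate follows from these classical methods. For the row-sum norm of (1), the usual argument adds the peak gains of the position and velocity couplings, which is not sharp (see §4). Lemma B.1 removes this loss.

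Our second estimate averages the logarithm of the Jacobian along a nearly incompressible flow. This idea comes from the theory of rough vector fields (Ambrosio et al., 2005; Crippa & De Lellis, 2008). Cortopassi (2024) bounds the compression of an Euler scheme after smoothing the field at scale $\sqrt h$. Here there is no smoothing, and a step of (3) need not be injective.

## 3 Rigorous analysis of the RNN

Let $\rho>0$ lie above the moduli of both roots of $q$, or below both. Then $q(\pm\rho)>0$, so the energy
$$
\mathcal H_\rho(y,z)=\frac{q(\rho)\,\big(y+\rho(y-hz)\big)^2+q(-\rho)\,\big(y-\rho(y-hz)\big)^2}{4\rho h^2}\tag{9}
$$
is positive definite on $\mathbb R^2$. For instance, $\mathcal H_1=\gamma(y-hz/2)^2+q(-1)z^2/4$. For $x\in\mathbb R^{2m}$ with neuron components $x^i\in\mathbb R^2$, let $\|x\|_{(\rho)}$ be the $\ell^p$ norm of $(\mathcal H_\rho(x^i)^{1/2})_{i\le m}$.

**Bounds on the hidden states.** Each neuron is bounded separately.

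**Proposition 3.1.** *If $\rho$ exceeds the moduli of both roots of $q$, then for all weights and inputs,*
$$
\mathcal H_\rho(X_n^i)\le\frac{h^2}{2(a\rho-c/\rho)}\sum_{j=1}^n\rho^{2j}.
$$

The proof is in SM §A. Taking $\rho<1$ bounds $R:=\max_{n\le N}\|X_n\|_\infty$ independently of $m$ and $N$. Taking $\rho=1$ gives $\mathcal H_1(X_n^i)\le t_n/(2\epsilon)$.

**Bounds on hidden state gradients.** Write $J_{n,k}=\partial X_n/\partial X_k$. The following is our main result.

**Proposition 3.2.** *Let $j=n-k\ge1$. For every admissible network, of any width, and all inputs, initial states and $x\in\mathbb R^{2m}$,*
$$
\|J_{n,k}x\|_{(\rho)}\le\frac{\rho^{j}}{\sqrt{1-\kappa(\rho)^2}}\,\|x\|_{(\rho)}\qquad\text{if }\rho>\rho_+,\tag{10}
$$
$$
\|J_{n,k}x\|_{(\rho)}\ge\sqrt{1-\kappa(\rho)^2}\;\rho^{j}\,\|x\|_{(\rho)}\qquad\text{if }0<\rho<\rho_-.\tag{11}
$$
*Consequently, with $C$ depending only on $h,\epsilon,\gamma,\alpha,\beta$,*
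$$
\frac{\rho_-^{\,j}}{C\sqrt j}\,\|x\|_p\le\|J_{n,k}x\|_p\le C\sqrt j\,\rho_+^{\,j}\,\|x\|_p.\tag{12}
$$
*Both rates are optimal. Over all admissible networks and unit vectors $x$, the supremum of $\|J_{n,k}x\|_p$ is at least $\rho_+^{\,j}$, and the infimum is at most $\rho_-^{\,j}$.*

*Sketch of the proof.* We measure the perturbed force on each neuron in a weighted $\ell^2$ norm in time, and only then take the $\ell^p$ norm over neurons. Multiplication by $\sigma'$ does not increase this norm. On a circle $|\zeta|=\rho$, the squared denominator in (8) is a convex function of $|\zeta-1|^2$, while the squared numerator is concave. A line separating the two gives one Cauchy–Schwarz splitting of the two couplings that works at every frequency. The loop gain is therefore at most $\kappa(\rho)$. Cyclic shift matrices approach the two rates. The full proof is in SM §B and §C.

We next consider the loss
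$$
\mathcal E=\frac1N\sum_{n=1}^N\mathcal E_n,\qquad\mathcal E_n=\tfrac12\|y_n-\bar y_n\|_2^2,
$$
and put $\bar Y=\max_n\|\bar y_n\|_\infty$ and $U=\max_n\|u_n\|_\infty$. From now on $\theta\in\mathbb R^m$ denotes a whole column of $[W,\mathcal W,V,b]$. Let $\mathcal G_N$ be the supremum of $m^{-1/p'}\|\nabla_\theta\mathcal E\|_{p'}$ over all widths, admissible networks, columns, and data with $U,\bar Y\le1$.

**Proposition 3.3.** *For every admissible network and every $\rho>\rho_+$,*
$$
\|\nabla_\theta\mathcal E\|_{p'}\le m^{1/p'}(R+\bar Y)\max\{1,R,U\}\;\Gamma(\rho)\;h\sum_{j=0}^{N-1}\rho^j,\tag{13}
$$
*where*
$$
\Gamma(\rho)=\frac{h\,(\rho^2+c/a)}{\sqrt{q(\rho)\,q(-\rho)\,(1-\kappa(\rho)^2)}}.
$$
*Moreover, $\lim_{N\to\infty}\mathcal G_N^{1/N}=\max\{1,\rho_+\}$. Finally, $\sup_N\mathcal G_N<\infty$ if and only if $\rho_+<1$, and this holds if and only if*
$$
(\alpha+\beta\omega)^2<\gamma^2+\big(\epsilon^2-(a+c)\gamma\big)\omega^2+ac\,\omega^4\qquad\text{for all }0\le\omega\le2/h.\tag{14}
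$$

For $p=\infty$, (13) bounds the *sum* of the absolute values of $m$ partial derivatives by a multiple of $m$. It also settles the setting of (2).

**Proposition 3.4.** *Take implicit damping, $\epsilon=\gamma=1$, $p=\infty$ and $N=1/h$. Let $\alpha,\beta$ be the largest values allowed by the first inequality in (1). As $h\to0$,*
$$
\mathcal G_N=\exp\big((1+o(1))\,h^{r-1}\big)\quad\text{if }0<r<1,\qquad\mathcal G_N=O(1)\quad\text{if }r=1.
$$

Both propositions are proved in SM §D.

**On the vanishing gradient problem.** Transposing the lower bound in (12) gives
$$
\|\partial\mathcal E_n/\partial X_k\|_{p'}\ge C^{-1}j^{-1/2}\rho_-^{\,j}\,\|y_n-\bar y_n\|_{p'}.
$$
Unlike the long-term estimate of Rusch & Mishra (2021a), this assumes nothing about the size of the hidden states. For strong damping, the positions retain their influence much longer.

**Proposition 3.5.** *Suppose that*
$$
(c+h\beta)\chi^2-\big(\epsilon-\beta-h(\gamma+\alpha)\big)\chi+\gamma+\alpha=0\tag{15}
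$$
*has a positive root, and let $\chi$ be its smallest root. For every admissible network, all inputs and all $v\in\mathbb R^m$,*
$$
\Big\|\frac{\partial y_n}{\partial y_k}v\Big\|_p\ge\frac{\|v\|_p}{(1+h\chi)^{n-k}},\qquad
\Big\|\frac{\partial\mathcal E_n}{\partial y_k}\Big\|_{p'}\ge\frac{\|y_n-\bar y_n\|_{p'}}{(1+h\chi)^{n-k}}.
$$
*The rate is optimal at every width.*

The proof is in SM §E.

**On arbitrarily large weights.** Proposition 3.4 excludes a worst-case bound independent of $h$ when $r<1$. Such a bound does hold for most initial states, and for far larger weights than (1) allows. We now drop (5).

**Proposition 3.6.** *Fix $m,\epsilon,\gamma$, numbers $T,\nu>0$, and $K\ge0$. There is a constant $C$, depending only on these, with the following property. Let $Nh\le T$, and fix any data and any $W,\mathcal W,V,b$ with*
$$
\mathcal W_{ii}\ge-K,\qquad1\le i\le m.\tag{16}
$$
*Let $X_0$ be uniformly distributed on $[-\nu,\nu]^{2m}$. For every $M>0$, with probability at least $1-C(h+1/M)$,*
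$$
\max_{0\le k\le n\le N}\|J_{n,k}\|_\infty\le e^{(1+\gamma)T+M},\qquad
\max_\theta\|\nabla_\theta\mathcal E\|_1\le Ce^M(1+\bar Y)(1+U).
$$

*Sketch of the proof.* A large weight matters only on a thin slab of states, since $\int|w|\sigma'(wx+b)\,dx\le2$. It therefore suffices to prevent the law of $X_n$ from concentrating. In the Jacobian determinant of one step, (16) controls the first-order term. The higher-order terms have integral $O(h^2)$ on bounded sets, whatever the weights. A degree argument then shows that, after discarding mass $O(h^2)$, a step increases densities by at most a factor $1+O(h)$. The full proof is in SM §F.

Without (16), the Jacobian bound can fail for every initial state in the cube (SM §G).

## 4 Examples

The examples are analytical. The first two use implicit damping, $\epsilon=\gamma=1$, $N=1/h$, $V=0$ and $b=0$, so that $X_n\equiv0$.

**Failure of (2) for $r<1$.** Take $m=1$, $W=1$, $\mathcal W=h^{r-1}$ and $\bar y_n=-1$. Then (1) holds for small $h$. The derivative $\eta_n=\partial z_n/\partial b\ge0$ satisfies $(1+h)\eta_{n+1}=(1+h^r)\eta_n+h$. Hence
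$$
\frac{\partial\mathcal E}{\partial b}\ge h^2\eta_N\ge\frac{h^3}{1+h}\Big(\frac{1+h^r}{1+h}\Big)^{N-1}=\exp\big((1+o(1))h^{r-1}\big).\tag{17}
$$
For $h=10^{-4}$ and $r=\frac12$ this exceeds $10^{30}$, while the right-hand side of (2) is $3$.

**Dependence on the width.** Take $W=0$, and $\mathcal W_{i1}=1$ for $i\ge2$, with all other entries zero. Then (1) holds with $r=1$. For $i\ge2$, the derivative $\xi_n=\partial y_n^i/\partial b^1$ depends on neither $i$ nor $m$, and $\xi_2>0$. The targets $\bar y_n^1=0$ and $\bar y^i_n=-\bar Y\operatorname{sign}\xi_n$ give
$$
\partial\mathcal E/\partial b^1=(m-1)\,\bar Y\,h\sum_n|\xi_n|.
$$
Thus the factor $m\bar Y$ in (13) is needed even for a single parameter. Taking $\bar Y=\sqrt m\to\infty$ shows that (2) also fails for $r=1$.

**The noise padded CIFAR-10 setting.** If $\epsilon^2>(a+c)\gamma$, the Cauchy–Schwarz inequality shows that (14) holds inside the ellipse
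$$
\frac{\alpha^2}{\gamma^2}+\frac{\beta^2}{\epsilon^2-(a+c)\gamma}<1.
$$
Bounding the two terms of $\kappa(1)$ separately would require at least $\alpha/\gamma+\beta/\epsilon<1$, as (22) below shows at $\omega=0$ and at $\omega^2=2\gamma/(a+c)$.

Rusch & Mishra (2021a) use explicit damping with $h=0.034$, $\gamma=1.3$, $\epsilon=12.7$ and $N=1000$. The pair $(\alpha,\beta)=(0.9,8.9)$ lies in the ellipse, although $\alpha/\gamma+\beta/\epsilon>1.39$. The pair $(1,1)$ also lies in it, and has $\chi<0.2$. For this second pair, loss gradients are bounded at every sequence length, and an error backpropagated through $1000$ steps keeps more than $10^{-3}$ of its norm.

## 5 Discussion

Under norm bounds on the weights, the worst-case gradient rates of coRNN are exactly $\rho_\pm$, and (14) is the exact condition for loss gradients bounded uniformly in the sequence length. On a fixed time interval with a small time step, large weights cause explosion only for a small fraction of initial states, provided that (16) holds.

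These results have limits. Optimality in Propositions 3.2 and 3.3 refers to the class of all admissible networks, and a particular network may do better. We do not know the best polynomial factor in (12). The lower bounds concern hidden state gradients, so the contribution to one parameter can still be small through saturation or cancellation. The constant $C$ in Proposition 3.6 is exponential in $m$, which makes that result qualitative at practical widths. Extending the exact rates to neuron-dependent $\epsilon$ and $\gamma$ remains open.

# Supplementary Material

## A An energy identity and the proof of Proposition 3.1

Consider a scalar oscillator $x_l=(\xi_l,\eta_l)$ driven by a force $f_l$:
$$
\xi_{l+1}=\xi_l+h\eta_{l+1},\qquad a\eta_{l+1}=c\eta_l+hf_l-h\gamma\xi_l.
$$
Setting $\xi_{l-1}=\xi_l-h\eta_l$ at the initial index as well, we can write this as
$$
a\xi_{l+1}-\mu\xi_l+c\xi_{l-1}=h^2f_l,\qquad\eta_l=(\xi_l-\xi_{l-1})/h.\tag{18}
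$$
Put $v_l=\rho^{-l}\xi_l$, $a_\rho=a\rho$ and $c_\rho=c/\rho$. Then
$$
\begin{aligned}
h^2\rho^{-l}f_l&=a_\rho v_{l+1}-\mu v_l+c_\rho v_{l-1},\\
h^2\rho^{-l}f_l^*&:=c_\rho v_{l+1}-\mu v_l+a_\rho v_{l-1},
\end{aligned}
$$
where the second line defines $f^*$ by reversing the coefficients, as in the Schur–Cohn test. By (9), the quantity $E_l=\rho^{-2l}\mathcal H_\rho(x_l)$ satisfies
$$
2h^2E_l=(a_\rho+c_\rho)(v_l^2+v_{l-1}^2)-2\mu v_lv_{l-1}.
$$
Factoring a difference of squares gives
$$
\rho^{-2l}\big(f_l^2-(f_l^*)^2\big)=\lambda\,(E_{l+1}-E_l),\qquad\lambda=\frac{2(a\rho-c/\rho)}{h^2}.\tag{19}
$$
The roots of $q$ have product $c/a$. Hence $\lambda>0$ if $\rho$ lies above both moduli, and $\lambda<0$ if it lies below both.

Each neuron of (3) satisfies (18) with $|f_l|\le1$ and $E_0=0$. Summing (19) over $0\le l<n$ gives $\lambda E_n\le\sum_{l=0}^{n-1}\rho^{-2l}$, which is Proposition 3.1. ∎

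## B Proof of the bounds in Proposition 3.2

For a scalar sequence on $\mathbb Z$, put $[f]^2=\sum_l\rho^{-2l}f_l^2$. For an $\mathbb R^m$-valued sequence, let $[\![f]\!]$ be the $\ell^p$ norm of $([f^i])_{i\le m}$. Every real $m\times m$ matrix $B$ satisfies
$$
[\![Bf]\!]\le\|B\|_p\,[\![f]\!].\tag{20}
$$
For $p=\infty$ this is the triangle inequality. For $p<\infty$ it is due to Marcinkiewicz & Zygmund (1939): apply $\|Bv\|_p^p\le\|B\|_p^p\|v\|_p^p$ to $v=\sum_lZ_l\rho^{-l}f_l$, with independent standard Gaussians $Z_l$, and take expectations.

### B.1 The gain of the coupling

**Lemma B.1.** *Suppose that $q$ has no root on $|\zeta|=\rho$. Let $\xi,\eta,f$ be $\mathbb R^m$-valued sequences satisfying (18) on $\mathbb Z$, with $[\![\xi]\!]<\infty$. Under (5), the sequence $g=W\xi+\mathcal W\eta$ satisfies*
$$
[\![g]\!]\le\kappa(\rho)\,[\![f]\!].
$$

*Proof.* Write $\kappa=\kappa(\rho)$ and $\hat f(\zeta)=\sum_lf_l\zeta^{-l}$ for $\zeta=\rho e^{\mathrm is}$. By (18),
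$$
\hat g=\frac{h^2\zeta\,W\hat f+h(\zeta-1)\,\mathcal W\hat f}{q(\zeta)}.
$$
If $\alpha=0$ or $\beta=0$, the claim follows from Parseval's identity and (20). Otherwise put $\alpha_0=\alpha h^2\rho$ and $\beta_0=\beta h$.

The variable $t=|\zeta-1|^2=1+\rho^2-2\rho\cos s$ ranges over $I=[(1-\rho)^2,(1+\rho)^2]$. Also,
$$
|q(\zeta)|^2=\rho^2\Big[\big((a_\rho+c_\rho)\cos s-\mu\big)^2+(a_\rho-c_\rho)^2(1-\cos^2s)\Big]
$$
is quadratic in $\cos s$, with leading coefficient $4ac\rho^2>0$. Thus $H(t):=\kappa^2|q(\zeta)|^2$ is a convex polynomial in $t$. By the definition of $\kappa$,
$$
H(t)\ge G(t):=(\alpha_0+\beta_0\sqrt t)^2\qquad\text{on }I.
$$

Let $t_0$ minimize $H-G$ on $I$. Then $t_0>0$, because $G'(0+)=+\infty$. The tangent to $G$ at $t_0$ is
$$
\ell(t)=\frac{\alpha_0^2}{\vartheta}+\frac{\beta_0^2\,t}{1-\vartheta},\qquad\vartheta=\frac{\alpha_0}{\alpha_0+\beta_0\sqrt{t_0}}\in(0,1).
$$
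The convex function $H-\ell$ has the same value and derivative at $t_0$ as $H-G$. It therefore satisfies the first-order condition for a minimum on $I$ at $t_0$, and so $\ell\le H$ on all of $I$.

Put $F=Wf/\alpha$ and $\tilde F=\mathcal Wf/\beta$. By Cauchy–Schwarz,
$$
\begin{aligned}
|\hat g^i|^2&\le\frac{\ell(t)}{|q|^2}\Big(\vartheta|\hat F^i|^2+(1-\vartheta)|\hat{\tilde F}{}^i|^2\Big)\\
&\le\kappa^2\Big(\vartheta|\hat F^i|^2+(1-\vartheta)|\hat{\tilde F}{}^i|^2\Big).
\end{aligned}
$$
Since $\vartheta$ does not depend on $s$, Parseval's identity gives
$$
[g^i]^2\le\kappa^2\big(\vartheta[F^i]^2+(1-\vartheta)[\tilde F^i]^2\big).
$$
Take the $\ell^{p/2}$ norm over $i$. The triangle inequality and (20) give $[\![g]\!]^2\le\kappa^2[\![f]\!]^2$. ∎

### B.2 Proof of (10) and (11)

Let $x_l=(\xi_l,\eta_l)=J_{l,k}x$ for $k\le l\le n$. Differentiating (3) shows that (18) holds for $k\le l<n$, with
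$$
f_l=\operatorname{diag}(\sigma'(A_l))\,g_l,\qquad g_l=W\xi_l+\mathcal W\eta_l.
$$
In particular, $|f_l^i|\le|g_l^i|$ for these $l$.

We extend $\xi_{k-1},\dots,\xi_n$ to $\mathbb Z$, defining $\eta$ and $f$ by (18) and $g=W\xi+\mathcal W\eta$ throughout. Let $\zeta_1,\zeta_2$ be the roots of $q$. In terms of $v_l=\rho^{-l}\xi_l$, the recurrence $f=0$ has characteristic roots $\zeta_{1,2}/\rho$, and the recurrence $f^*=0$ has roots $\rho/\zeta_{1,2}$.

*The case $\rho>\rho_+$.* Extend by $f_l^*=0$ for $l<k$, and by $f_l=0$ for $l\ge n$. Then $v$ decays geometrically in both directions, so all the norms below are finite. Summing (19) over $l<k$ and over $l<n$ gives, for each neuron,
$$
\sum_{l<k}\rho^{-2l}(f_l^i)^2=\lambda E_k^i,\qquad[f^i]^2\ge\lambda E_n^i.
$$
The first identity implies $[f^i]^2\le\lambda E_k^i+[g^i]^2$. Taking $\ell^{p/2}$ norms and applying Lemma B.1, we obtain
$$
\lambda\rho^{-2n}\|x_n\|_{(\rho)}^2\le[\![f]\!]^2\le\lambda\rho^{-2k}\|x_k\|_{(\rho)}^2+\kappa(\rho)^2[\![f]\!]^2.
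$$
Since $\kappa(\rho)<1$, this proves (10).

*The case $0<\rho<\rho_-$.* Extend by $f_l=0$ for $l<k$, and by $f_l^*=0$ for $l\ge n$. Again $v$ decays in both directions. Now $\lambda<0$, and summing (19) over $l\ge n$ and over $l\ge k$ gives
$$
\sum_{l\ge n}\rho^{-2l}(f_l^i)^2=|\lambda|E_n^i,\qquad[f^i]^2\ge|\lambda|E_k^i.
$$
The same argument, with $k$ and $n$ exchanged, proves (11). ∎

### B.3 Proof of (12)

The quotient in (8) is a sum of moduli of holomorphic functions away from the roots of $q$, so it is subharmonic there. By the three-circles theorem, $\kappa$ is convex in $\log\rho$ on any annulus without roots.

We have $\kappa(\rho_+)=1$ and $\kappa(e\rho_+)<1$. Therefore
$$
1-\kappa(\rho_+e^{1/j})\ge\frac{1-\kappa(e\rho_+)}{j}.
$$
For $\rho\in[\rho_+,e\rho_+]$, the forms $\mathcal H_\rho$ are uniformly bounded and uniformly positive definite. Hence $\|\cdot\|_{(\rho)}$ is equivalent to $\|\cdot\|_p$, with constants independent of $\rho$, $m$ and $p$. Using $\rho=\rho_+e^{1/j}$ in (10) gives the upper bound.

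If $\rho_->0$, the choice $\rho=\rho_-e^{-1/j}$ in (11) gives the lower bound in the same way. If $\rho_-=0$, there is nothing to prove. ∎

## C Optimality in Proposition 3.2

Fix $\zeta_0\in\Omega$. Choose complex $w,\tilde w$ with $|w|\le\alpha$ and $|\tilde w|\le\beta$ such that $\zeta_0$ solves (7).

Let $S$ be the cyclic shift on $\mathbb R^m$, with eigenvector $\phi=(e^{2\pi\mathrm il/m})_{l=1}^m$ and eigenvalue $e^{2\pi\mathrm i/m}$. Set
$$
W=|w|\,S^{k_m},\qquad\mathcal W=|\tilde w|\,S^{l_m},\qquad V=0,\qquad b=0.\tag{21}
$$
Choose the integers $k_m,l_m$ so that the eigenvalues $w_m,\tilde w_m$ of these matrices on $\phi$ converge to $w,\tilde w$ as $m\to\infty$. The matrices are real and admissible for every $p$.

The state stays at zero, so $J_{n,k}=J^{n-k}$ for a fixed matrix $J$. On the span of $(\phi,0)$ and $(0,\phi)$, the eigenvalues of $J$ solve (7) with $w_m,\tilde w_m$ in place of $w,\tilde w$. One of them converges to $\zeta_0$.

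The modulus of any eigenvalue of $J^j$ lies between the minimum and the maximum of $\|J^jx\|_p$ over real unit vectors. Choosing $|\zeta_0|=\rho_\pm$ and letting $m\to\infty$ proves the claim. ∎

## D Proofs of Propositions 3.3 and 3.4

### D.1 The bound (13)

Differentiate with respect to the column $\theta$ in a direction $v\in\mathbb R^m$. The chain rule gives
$$
\partial_vX_n=\sum_{k=1}^nJ_{n,k}\Big(\frac{h^2}{a}v_k,\ \frac hav_k\Big),\qquad v_k=s_k\operatorname{diag}(\sigma'(A_{k-1}))\,v,
$$
where $s_k$ is an entry of $(y_{k-1},z_{k-1},u_k,1)$. Thus $\|v_k\|_p\le\max\{1,R,U\}\|v\|_p$.

Write $q_\pm=q(\pm\rho)$. From (9) and Cauchy–Schwarz,
$$
\mathcal H_\rho\Big(\frac{h^2}a,\frac ha\Big)=\frac{h^2(q_++q_-)}{4\rho a^2},\qquad
y^2\le\rho h^2\,\frac{q_++q_-}{q_+q_-}\,\mathcal H_\rho(y,z).
$$
Since $q_++q_-=2(a\rho^2+c)$, estimate (10) yields
$$
\|\partial_vy_n\|_p\le\max\{1,R,U\}\,\Gamma(\rho)\,h\sum_{j=0}^{n-1}\rho^j\,\|v\|_p.
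$$
Pairing this with $\|y_n-\bar y_n\|_{p'}\le m^{1/p'}(R+\bar Y)$ and averaging over $n$ proves (13).

### D.2 The growth rate and the threshold

By (13) and Proposition 3.1, $\limsup_N\mathcal G_N^{1/N}\le\max\{1,\rho_+\}$, and $\mathcal G_N$ is bounded if $\rho_+<1$.

For the converse, use (21) with $|\zeta_0|=\rho_+$ and $d=1$. The derivative of $\mathcal E$ with respect to $V$ in the direction $v$ is trilinear in $(v,u,\bar y)$. On real arguments with entries bounded by $1$, its modulus is at most $m\mathcal G_N$. On complex arguments with entries bounded by $1$, its modulus is therefore at most $8m\mathcal G_N$.

Take $v=\phi$ and $u_n=(\zeta_0/\rho_+)^n$, so that $\partial_vy_n$ is a multiple of $\phi$. Take each $\bar y_n$ to be the complex conjugate of $\phi$, multiplied by the phase that makes its pairing with $\partial_vy_n$ nonnegative. Letting $m\to\infty$ with $N$ fixed gives
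$$
\mathcal G_N\ge\frac1{8N}\sum_{n=1}^N|\xi_n|,
$$
where $\xi_0=\xi_{-1}=0$ and
$$
a\big(\xi_{n+1}-(\zeta_0+\zeta_0')\xi_n+\zeta_0\zeta_0'\xi_{n-1}\big)=h^2u_{n+1}.
$$
Here $\zeta_0'\in\Omega$ is the other solution of (7). Solving the first-order recurrence for $\xi_n-\zeta_0'\xi_{n-1}$ gives
$$
|\xi_n-\zeta_0'\xi_{n-1}|=\frac{h^2}a\sum_{j=0}^{n-1}\rho_+^{\,j}.
$$
Since $|\zeta_0'|\le\rho_+$, it follows that
$$
\mathcal G_N\ge\frac{h^2}{8a(1+\rho_+)N}\sum_{n=1}^N\sum_{j=0}^{n-1}\rho_+^{\,j}.
$$
Hence $\liminf_N\mathcal G_N^{1/N}\ge\max\{1,\rho_+\}$, and $\mathcal G_N\to\infty$ whenever $\rho_+\ge1$.

Finally, the quotient in (8) is subharmonic on $|\zeta|\ge1$ and tends to zero at infinity. By the maximum principle, $\rho_+<1$ is equivalent to $\kappa(1)<1$. On the unit circle, $\omega=|\zeta-1|/h$ ranges over $[0,2/h]$, and
$$
\frac{|q(\zeta)|^2}{h^4}=\Big(\gamma-\frac{a+c}2\omega^2\Big)^2+\epsilon^2\omega^2\Big(1-\frac{h^2\omega^2}4\Big).\tag{22}
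$$
Since $a-c=\epsilon h$, this equals the right-hand side of (14). Proposition 3.3 follows. ∎

### D.3 Proof of Proposition 3.4

Put $L=h^{r-1}$, so that $\beta=(1+h)L$ and $\alpha=\beta-1$. Let $\rho=1+\Lambda h$ with $\Lambda>0$. On $|\zeta|=\rho$ we have $|\zeta-1|\ge\Lambda h$, so the second expression in (6) gives
$$
\kappa(\rho)\le\frac{\beta+\alpha\rho/\Lambda}{\Lambda-1-\rho/\Lambda}
$$
whenever the denominator is positive.

If $r<1$, take $\Lambda=(1+\delta)L$ with fixed $\delta>0$; the right-hand side tends to $1/(1+\delta)$. If $r=1$, take $\Lambda=3$; it tends to $3/5$.

In both cases $\rho\to1$, $q(\rho)\ge h^2$ and $q(-\rho)\ge1$, so $\Gamma(\rho)$ stays bounded. Proposition 3.1 with $\rho=1$ gives $R=O(1)$. Thus (13) yields $\mathcal G_N=O(e^\Lambda)$. As $\delta$ is arbitrary, this proves the upper bounds. The lower bound is (17), whose derivation holds for every $0<r<1$. ∎

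## E Proof of Proposition 3.5

Equation (15) is equivalent to
$$
(c+h\beta)\chi+h(\gamma+\alpha)=\frac{a\chi}{1+h\chi}.
$$
Suppose that a tangent vector satisfies $\|\eta_l\|_p\le\chi\|\xi_l\|_p$. The linearization of (3) then gives
$$
\|\eta_{l+1}\|_p\le\frac{\chi\|\xi_l\|_p}{1+h\chi},\qquad
\|\xi_{l+1}\|_p\ge\|\xi_l\|_p-h\|\eta_{l+1}\|_p\ge\frac{\|\xi_l\|_p}{1+h\chi}.
$$
In particular, $\|\eta_{l+1}\|_p\le\chi\|\xi_{l+1}\|_p$. Induction from $(\xi_k,\eta_k)=(v,0)$ proves the first bound. It shows that $\partial y_n/\partial y_k$ has an inverse of norm at most $(1+h\chi)^{n-k}$, and transposition gives the second bound.

For $W=-\alpha I$, $\mathcal W=\beta I$, $V=0$ and $b=0$, the Jacobian is constant. Its eigenvalues are $(1+h\chi')^{-1}$, with $\chi'$ ranging over the roots of (15). Its spectral radius is therefore $(1+h\chi)^{-1}$, which proves optimality. ∎

## F Proof of Proposition 3.6

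In this section, $C$ denotes constants depending only on $m,\epsilon,\gamma,T,\nu,K$. By enlarging the final constant, we may assume that $\epsilon h\le\frac12$ and $\tau:=1-2mKh\ge\frac12$. Then $\frac12\le c\le1\le a$.

From (3),
$$
1+\|X_{n+1}\|_\infty\le(1+h)(1+h+h\gamma)(1+\|X_n\|_\infty).
$$
Hence all states lie in $Q=[-R_0,R_0]^{2m}$, where $R_0=(1+\nu)e^{(2+\gamma)T}$.

Regard $A_n$ as a function of $(y,z)$. A step of (3) factors as $X_{n+1}=\mathsf L\,\Phi_n(X_n)$, where
$$
\Phi_n(y,z)=\Big(y,\ z+\frac hc\sigma(A_n)\Big),
$$
and $\mathsf L$ is the linear step of the unforced oscillators. Its determinant is $(c/a)^m\ge e^{-2m\epsilon h}$.

### F.1 Compression in one step

**Lemma F.1.** *For each $n$ there is a Borel function $\psi_n:\mathbb R^{2m}\to[0,1]$ such that*
$$
\int_Q(1-\psi_n)\le Ch^2,\qquad\int\psi_n\cdot(\varphi\circ\Phi_n)\le\frac1\tau\int\varphi\quad\text{for all Borel }\varphi\ge0.
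$$

*Proof.* Drop the index $n$, and let $\Delta=\det D\Phi$. Expanding in principal minors and using (16), we get
$$
\Delta=\sum_{I\subset\{1,\dots,m\}}\Big(\frac hc\Big)^{|I|}\det\mathcal W_{II}\prod_{i\in I}\sigma'(A^i)\ \ge\ \tau-\mathcal R,
$$
where
$$
\mathcal R=\sum_{|I|\ge2}(2h)^{|I|}\,|\det\mathcal W_{II}|\prod_{i\in I}\sigma'(A^i).
$$
If $\det\mathcal W_{II}\ne0$, fix all coordinates except $z^I=(z^i)_{i\in I}$. The affine substitution $z^I\mapsto(A^i)_{i\in I}$ gives
$$
\int_{\mathbb R^{|I|}}|\det\mathcal W_{II}|\prod_{i\in I}\sigma'(A^i)\,dz^I=2^{|I|}.
$$
On the cube $Q'=[-R_0-4,R_0+4]^{2m}$ we therefore have, for all weights,
$$
\int_{Q'}\mathcal R\le\sum_{|I|\ge2}(4h)^{|I|}(2R_0+8)^{2m-|I|}\le Ch^2.\tag{23}
$$

The smooth map $\Phi$ moves each coordinate by at most $2$. It is thus properly homotopic to the identity and has degree one, and $\Phi^{-1}(\Phi(Q))\subset Q'$. For a regular value $Y$, let $n_\pm(Y)$ count the preimages at which $\pm\Delta>0$. These numbers are finite, and $n_+=1+n_-$ because the degree is one. The critical values form a null set by Sard's theorem, and on it we set $n_+=1$ and $n_-=0$.

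Let $\Delta_\pm$ be the positive and negative parts of $\Delta$. The area formula gives
$$
\int\Delta_\pm\cdot(\varphi\circ\Phi)=\int n_\pm\,\varphi\qquad\text{for all Borel }\varphi\ge0.\tag{24}
$$
Define
$$
\psi=\frac{\min\{1,\Delta_+/\tau\}}{n_+\circ\Phi}.
$$
The second assertion follows by applying (24) to $\varphi/n_+$.

For the first assertion, $\Delta\ge\tau-\mathcal R$ implies
$$
\tau(1-\psi)\le\mathcal R+\Delta_+\Big(1-\frac1{n_+\circ\Phi}\Big).
$$
By (24), the integral of the last term over $Q$ is at most
$$
\int_{\Phi(Q)}(n_+-1)=\int_{\Phi(Q)}n_-\le\int_{Q'}\Delta_-\le\int_{Q'}\mathcal R.
$$
Now (23) finishes the proof. ∎

### F.2 Averaging along trajectories

Put $\Psi_n=\prod_{l=0}^{n-1}\psi_l(X_l)$, with $\Psi_0=1$. By induction, Lemma F.1 and the determinant of $\mathsf L$ give
$$
\mathbb E[\Psi_n\varphi(X_n)]\le(2\nu)^{-2m}\big(\tau^{-1}e^{2m\epsilon h}\big)^n\int\varphi
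$$
for all Borel $\varphi\ge0$. Since $\tau^{-1}\le e^{4mKh}$, $nh\le T$ and $X_n\in Q$, it follows that
$$
\mathbb E[\Psi_n\varphi(X_n)]\le C\int_Q\varphi.\tag{25}
$$
In particular,
$$
\mathbb E[1-\Psi_N]=\sum_{n<N}\mathbb E\big[\Psi_n(1-\psi_n(X_n))\big]\le CNh^2\le Ch.
$$

Next define
$$
g_n=h\sum_{i,j}\sigma'(A_n^i)\big(|W_{ij}|+|\mathcal W_{ij}|\big),\qquad\Sigma=\sum_{n<N}g_n(X_n).
$$
Integrating each term first in $y^j$ or $z^j$, respectively, gives $\int_Qg_n\le4m^2(2R_0)^{2m-1}h$. Since $\Psi_N\le\Psi_n$, estimate (25) yields $\mathbb E[\Psi_N\Sigma]\le C$. Therefore
$$
\mathbb P(\Sigma>M)\le\mathbb E[1-\Psi_N]+\frac{\mathbb E[\Psi_N\Sigma]}M\le C\Big(h+\frac1M\Big).
$$

Differentiating (3) gives
$$
\|J_{n+1,n}\|_\infty\le(1+h)\big(1+h\gamma+g_n(X_n)\big).
$$
Thus every $\|J_{n,k}\|_\infty$ is at most $e^{(1+\gamma)T+\Sigma}$, which proves the first bound. On the event $\Sigma\le M$, the chain rule of §D.1 gives
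$$
\|\partial_vy_n\|_\infty\le Te^{(1+\gamma)T+M}\max\{1,R_0,U\}\,\|v\|_\infty.
$$
Together with $\|y_n-\bar y_n\|_1\le m(R_0+\bar Y)$, this proves the second bound. ∎

## G On the assumption (16)

Take implicit damping, $m=2$, $\epsilon=\gamma=1$, $\nu=\frac1{40}$ and $T=\frac12$. Let $W$, $V$ and $b$ vanish, and set
$$
\mathcal W=\frac1h\begin{pmatrix}-1&0\\h^{-1/2}&-1\end{pmatrix}.
$$
We show that, for small $h$ and every $X_0\in[-\nu,\nu]^4$, some one-step Jacobian before time $T$ has norm at least $\frac12h^{-1/2}$.

Induction gives $\|z_n\|_\infty\le\nu+\frac54t_n$ and $\|y_n\|_\infty\le\frac14$ for $t_n\le T$. Write $P_n$ and $P_n'$ for the two components of $A_n$. They satisfy
$$
\begin{aligned}
aP_{n+1}&=P_n-\sigma(P_n)+y_n^1,\\
aP'_{n+1}&=P'_n-\sigma(P'_n)+y_n^2+h^{-1/2}(P_n-aP_{n+1}).
\end{aligned}
$$
Since $x-\sigma(x)$ is odd and increasing, and $\sigma(1)>0.76$, we have
$$
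|x-\sigma(x)|+0.26\le\max\{|x|-\tfrac12,\ \tfrac12\}.\tag{26}
$$

As $|P_0|\le\nu/h$, it follows that $|P_n|\le\frac12$ once $t_n\ge2\nu$. From then on $|y_{n+1}^1-y_n^1|\le h^2/2$. Using $1-\sigma'\le\frac14$ on $[-\frac12,\frac12]$, we obtain
$$
|P_{n+2}-P_{n+1}|\le\tfrac14|P_{n+1}-P_n|+\tfrac12h^2.
$$
For small $h$ and $t_n\ge3\nu$, this gives $|P_{n+1}-P_n|\le h^2$, and hence $|P_n-aP_{n+1}|\le h$.

The last two terms in the recurrence for $P'$ then sum to at most $0.26$ in modulus. At the first step with $t_n\ge3\nu$ we have $|P_n'|\le5\nu/h$. By (26), $|P_n'|\le\frac12$ for $14\nu\le t_n\le T-h$. At those times,
$$
\frac{\partial z_{n+1}^2}{\partial z_n^1}=\frac{h^{-1/2}\sigma'(P_n')}{a}\ge\tfrac12h^{-1/2}.
$$
Letting $h\to0$ shows that Proposition 3.6 is false if (16) is omitted. ∎
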